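# Fraud Probabilities on Every Rating Graph: A Dichotomy for Rare Fraudsters in the Dawid–Skene Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based fraud detectors aim to report the probability that a user is fraudulent, but their scores usually carry no guarantee of approximating it. This paper determines when that probability can be computed on all graphs, provided fraudsters are rare. We work in the Dawid–Skene model with honest and fraudulent users, finitely many item types, and known positive rating probabilities. The graph is arbitrary but fixed in advance. Two conditions decide the question: fraudsters do not distinguish items that honest users rate alike, and a fraudster is statistically visible beside one honest co-rater. Suppose both hold and the fraud rate is below an explicit threshold that does not depend on the graph. Then, after linear-time preprocessing, the posterior of any user can be estimated with expected error $\delta$ in time $\mathrm{poly}(1/\delta)$. If either condition fails, then at every sufficiently small fraud rate no method of bounded radius approximates the posterior on all graphs. Under planted clique and subexponential noisy parity assumptions, no polynomial-time algorithm does so when the fraud rate is polynomially small.

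## 1 Introduction

Tang and Wong [20] define graph-based fraud detection as the task of finding, from a bipartite rating graph, the probability that each user is a fraudster. They seek a linear-time detector that performs well regardless of the size, sparsity and class imbalance of the graph. Their algorithm AdaptFD returns a fairness score, which they validate experimentally. Whether the probability itself can be computed under these requirements is left open.

There are three difficulties. First, rating graphs have short cycles, items with one rating and items with thousands, whereas guarantees for Bayesian inference generally need a special graph. Second, ambiguity can spread. A user looks honest if certain items are good, and those items look good if other users are honest. Third, camouflage may hide evidence from every efficient algorithm even when the data contain it.

We show that class imbalance, normally treated as an obstacle, resolves the first two difficulties. We also identify exactly which camouflage strategies cause the third. For the model of Section 3, our contributions are as follows:

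- We give an algorithm, BayesFD, for models that satisfy two explicit conditions and have a small enough fraud rate. On every graph with $N$ ratings and $m$ users, it estimates all posteriors with expected error $\delta$ in time $O(N)+m\cdot\mathrm{poly}(1/\delta)$. The joint posterior can also be approximately sampled in polynomial time (Theorem 5).
- We prove unconditionally that both conditions are necessary for methods of bounded radius, at every sufficiently small fixed fraud rate (Theorem 6).
- We prove that both are necessary for polynomial time at polynomially small fraud rates, under two average-case hardness assumptions (Theorem 7).

## 2 Related Work

We review fraud detectors, then guarantees for Bayesian inference and the techniques we borrow.

### 2.1 Graph-based Fraud Detection

Rev2 [14] and AdaptFD [20] iterate mutually dependent scores of users, items and ratings. FraudEagle [1] and SpEagle [18] run loopy belief propagation on a Markov random field. None of these is proved to approximate a posterior on general graphs.

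### 2.2 Bayesian Inference on Graphs

In the Dawid–Skene model [6], Ok et al. [17] prove that belief propagation labels binary items optimally on random regular graphs with enough answers per item. El Alaoui and Montanari [8] prove local inference optimal on amenable graphs with some revealed labels. Li [15] samples the posterior of dense $\mathbb Z_2$ synchronization. Globerson et al. [11] and Foster et al. [10] bound the labeling error on grids and other structured graphs. Our algorithm replaces all such graph assumptions by class imbalance. In the other direction, gaps between message passing and optimal inference are known for a hidden community [16] and for dense crowdsourcing [19].

Exchanging two samples on a disagreement cluster is an idea of van den Berg [3]. Our counting argument is related to the enumeration of connected sets with small boundary [9]. Annealing with weak Poincaré inequalities comes from [7, 12]. The planted clique reduction uses a standard change of measure [5], and the parity reduction is in the spirit of the dense-to-sparse reductions of [2]. The main new ingredient is a bound on disagreement clusters that involves no degrees (Lemma 2).

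## 3 Problem Formulation

In this section we state the model and the problem, and introduce three metrics that govern its difficulty.

### 3.1 Preliminaries

Let $\mathcal G=(\mathcal U,\mathcal P,\mathcal R)$ be any bipartite graph with $m$ users and $N$ edges. Isolated nodes can be discarded, so $N$ measures the input size.

A *model* consists of $q\ge2$ item types, a prior $\pi$ on types, and two laws $H_t,F_t$ on a finite set of rating values for each type $t$. All these probabilities are known, rational and positive. We write $\omega$ for the least entry of any $H_t$ or $F_t$. Types with the same pair $(H_t,F_t)$ are merged. We assume $F_t\ne H_t$ for some $t$, since otherwise ratings say nothing about fraud.

Each item $p$ independently draws a type $t_p\sim\pi$. Each user $u$ is independently fraudulent ($s_u=1$) with a known probability $\varepsilon_u\in(0,\varepsilon]$, and is otherwise honest ($s_u=0$). Given $X=(s,t)$, the ratings $Y$ are independent. The rating on edge $(u,p)$ has law $H_{t_p}$ if $u$ is honest and $F_{t_p}$ otherwise.

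**Definition 1 (Bayesian Fraud Detection Problem).** *Given $\mathcal G$ and $Y$, estimate $P(u)=\Pr(s_u=1\mid Y)$. An estimate $\hat P$ has error $\delta$ if $\mathbb E|\hat P(u)-P(u)|\le\delta$ for every user $u$.*

The expectation is over the ratings and the algorithm's coins. The model is fixed, and time counts arithmetic operations.

### 3.2 Metrics

For two laws, let $\mathrm{BC}(\mu,\nu)=\sum_y\sqrt{\mu(y)\nu(y)}$ be the Bhattacharyya coefficient. It equals $1$ exactly when $\mu=\nu$.

**Ambiguity** measures how similar two types look to honest users: $\kappa=\max_{t\ne t'}\mathrm{BC}(H_t,H_{t'})$.

**Camouflage** measures how honest a fraudster looks beside one honest co-rater:
$$\beta=\mathrm{BC}(J_0,J_1),\qquad J_0=\sum_t\pi_t\,H_t\otimes H_t,\qquad J_1=\sum_t\pi_t\,F_t\otimes H_t .$$

**Imbalance** enters through $z=2\sqrt\varepsilon$.

The two conditions of the dichotomy are:

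- **(C1) No shared secret:** $\kappa<1$.
- **(C2) Imperfect camouflage:** $\beta<1$.

A ring that attacks only a private list of targets, among items that honest users rate alike, violates (C1). In contrast, diluting an attack with honest ratings preserves both conditions. That is, $F_t$ may be replaced by $(1-\gamma)H_t+\gamma F_t$ for any $\gamma\in(0,1]$.

The threshold on the fraud rate is
$$(q-1)z<1-\kappa-\varepsilon,\qquad \beta<(1-z-\varepsilon)\Big(1-\frac{(q-1)z}{1-\kappa-\varepsilon}\Big).\tag{1}$$
Under (C1) and (C2), it holds for all small enough $\varepsilon$. For example, take equally likely good and bad items with binary ratings. Let honest users be right 90% of the time and fraudsters 10%. Then $\kappa=0.6$, $\beta<0.769$, and (1) holds at $\varepsilon=0.1\%$. The datasets of [20] have fraud rates between 0.09% and 0.66%.

## 4 Methodology

We first describe how two plausible explanations of the same ratings can differ. From this we derive a sampler and a small subgraph on which to run it. Throughout this section (1) is assumed.

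### 4.1 Compare Two Explanations

Let $X'$ be a posterior sample, independent of $X$ given $Y$. A *cluster* is a connected component of the set of nodes where $X$ and $X'$ differ. Let $C_u$ be the cluster containing user $u$, or the empty set if there is none. Let $X^*$ equal $X'$ on $C_u$ and $X$ elsewhere.

Every user has one of three statuses. It is *changed* if it lies in $C_u$. Otherwise it is *clean* if its label is $0$ and *fraud* if its label is $1$.

### 4.2 Explore a Cluster

Fix an order on every adjacency list, inherited by subgraphs. When $u$ is changed, the following *exploration* finds the changed users by asking questions. Initially only the status of $u$ is known. Take the known changed users in order of discovery and read their item lists in order. Process each new item $p$ as follows.

1. Read the raters of $p$ in order, asking for each unknown status, until a clean rater appears. If there is none, $p$ is *covered* and its processing ends.
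2. Otherwise ask: does $p$ lie in $C_u$ and have a changed rater whose status is still unknown? If not, $p$ is *passive*. If so, $p$ is *active*, and we read its remaining raters, asking for each unknown status.

The exploration is a decision tree with at most three answers per question. The tree depends only on the graph, so an algorithm can enumerate its branches without knowing $X$ or $X'$.

### 4.3 Sample the Posterior

Let $\mathcal G_k$ consist of all nodes and the first $k$ edges, and let $\mu_k$ be the posterior of $s$ given their ratings. For a depth $L$, consider all branches in $\mathcal G_k$, from all starting users, that end within $L$ questions. Let $\mathcal A_k$ consist of their sets of changed users, together with the empty set. There are at most $m3^L+1$ sets, each of size at most $L+1$.

The *sampler* draws $s$ from the prior $\mu_0$. In stage $k=1,\dots,N$, it repeatedly picks a uniform $A\in\mathcal A_k$ and redraws $s_A$ from $\mu_k$ conditioned on the other labels. Given $s$, the item types can be summed out separately. An update therefore takes $O(2^LN)$ operations.

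### 4.4 Localize the Computation

Call items *twins* if they have the same set of raters. Let $M>L$ be a sufficiently large constant multiple of $L$. Form $\mathcal G^\circ$ by keeping only the first $M$ items of each twin class.

Run the exploration from $u$ in $\mathcal G^\circ$ along every sequence of answers, stopping just before question $L+1$. The subgraph $\mathcal G_u$ contains all edges read. It also contains the first $M$ edges of every item met, or all its edges if there are fewer. Write $Y_u$ for the ratings on $\mathcal G_u$.

### 4.5 The BayesFD Algorithm

**Algorithm 1** The BayesFD Algorithm

> **Input:** graph $\mathcal G$, ratings $Y$, user $u$, accuracy $\delta\in(0,1/2)$
> **Output:** estimate $\hat P(u)$
> 1. Set $L,M=\Theta(\log(1/\delta))$ and build $\mathcal G^\circ$, once for all users.
> 2. Build $\mathcal G_u$.
> 3. Run the sampler on $\mathcal G_u$ with accuracy $\delta/3$, independently $\lceil 9/\delta^2\rceil$ times.
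> 4. Return the fraction of samples with $s_u=1$.

#### 4.5.1 Error Bound Analysis

The following lemmas hold on every graph and are proved in the Appendix. Their constants depend only on the model and the upper bound $\varepsilon$.

**Lemma 1.** *Choose a union of clusters by a rule that depends only on the set where $X$ and $X'$ differ. Exchanging $X$ and $X'$ on this union preserves the law of $(X,X',Y)$. In particular, $(X^*,Y)$ has the law of $(X,Y)$.*

**Lemma 2.** *There is $\theta<1$ such that, for all $u$ and $L$, the probability that $u$ is changed and its exploration asks more than $L$ questions is at most $\theta^L$.*

**Lemma 3.** *With depth $O(\log(N/\delta))$ and $(N/\delta)^{O(1)}$ updates per stage, the sampler's output law is within expected total variation $\delta$ of the posterior of $s$.*

**Lemma 4.** *The graph $\mathcal G_u$ lies within distance $O(L)$ of $u$ and can be built from $\mathcal G^\circ$ in time $2^{O(L)}$. Moreover, $\mathbb E|P(u)-\Pr(s_u=1\mid Y_u)|\le2\theta^L$.*

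#### 4.5.2 Time Complexity Analysis

Radix sorting the rater lists builds $\mathcal G^\circ$ in time $O(N)$. Choose $L$ with $2\theta^L\le\delta/3$. Then $\mathcal G_u$ has $\mathrm{poly}(1/\delta)$ edges, so steps 2–4 take time $\mathrm{poly}(1/\delta)$. Localization, sampling and averaging each contribute at most $\delta/3$ to the error. This gives the main result.

**Theorem 5.** *Suppose (C1) and (C2) hold and $\varepsilon$ satisfies (1). There is a constant $C$ such that the following hold for every graph, all priors $\varepsilon_u\le\varepsilon$ and all $\delta\in(0,1/2)$.*

*(a) After $O(N)$ preprocessing, BayesFD has error $\delta$ and takes time $O(\delta^{-C})$ per user. It reads only ratings within distance $O(\log(1/\delta))$ of that user.*

*(b) The joint posterior of the labels can be sampled within expected total variation $\delta$ in time $O((N/\delta)^C)$.*

Consequently, for every $K$, the expected number of fraudsters among the $K$ highest-ranked users is within $m\delta$ of the best that any detector achieves.

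## 5 Limits of Detection

In this section all users have the same prior $\varepsilon$. The constant estimate $0$ then has error $\varepsilon$, which sets the scale for lower bounds. We ask two questions about models that violate (C1) or (C2).

- **RQ1.** Can a method of bounded radius still approximate the posterior?
- **RQ2.** Can any polynomial-time algorithm do so?

### 5.1 Local Methods (RQ1)

**Theorem 6.** *Suppose (C1) or (C2) fails. There is $c>0$ such that, for every sufficiently small $\varepsilon$ and every radius $r$, some graph and user $u$ have the following property. Every estimate that uses only the graph and the ratings within distance $r$ of $u$ satisfies $\mathbb E|\hat P(u)-P(u)|>c\varepsilon$.*

This covers every method that passes messages along edges for a bounded number of rounds.

### 5.2 Polynomial-Time Methods (RQ2)

We use two hardness assumptions.

**Planted clique** (cf. [13]). Fix any $\rho\in(0,1/2]$. Plant a clique in $G(m,\rho)$ on a set that contains each vertex independently with probability $m^{-2/3}$. No randomized polynomial-time algorithm finds this set with probability at least $1/2$ for all large $m$.

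**Noisy parity** (cf. [21]). Samples are pairs $(\lambda,\lambda(\sigma)+e)$, where $\sigma\in\mathbb F_2^\nu$ is secret, $\lambda$ is a uniform linear functional, and $e\sim\mathrm{Bernoulli}(1/4)$. No algorithm recovers $\sigma$ with probability at least $2/3$ in time $2^{O(\sqrt\nu)}$. For comparison, the algorithm of [4] takes time $2^{O(\nu/\log\nu)}$.

**Theorem 7.** *Suppose (C1) or (C2) fails. There is $c>0$ with the following property. Suppose an algorithm has error $c\varepsilon$ on all graphs, for all sufficiently small $\varepsilon$, and runs in time polynomial in $N$ and $1/\varepsilon$. If (C2) fails, the planted clique assumption is false. If (C1) fails, the noisy parity assumption is false.*

In both reductions $\varepsilon$ is polynomially small in the size of the graph. The proofs of Theorems 6 and 7 are in the Appendix.

## 6 Conclusion

For rare fraudsters in the Dawid–Skene model, conditions (C1) and (C2) characterize when fraud probabilities can be approximated locally on every graph. Under the stated assumptions, they also characterize when this is possible in polynomial time, uniformly over small fraud rates. When they hold, linear time suffices for any fixed accuracy.

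The algorithm needs known parameters, and the graph must not depend on the hidden labels or types. The exponent $C$ may be large, and we report no experiments. Threshold (1) is not claimed to be sharp, and larger fraud rates remain open.

## Appendix

We use four standard facts about $\mathrm{BC}$.

- It is multiplicative over products.
- It does not decrease when coordinates are discarded.
- It satisfies $1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{2(1-\mathrm{BC})}$.
- If $y\sim\mu$, then $\Pr(\nu(y)\ge\mu(y))\le\mathrm{BC}(\mu,\nu)$.

### A.1 Proof of Lemma 1

Given $Y$, the posterior is a product of node factors and edge factors. If an edge has exactly one endpoint in the chosen union, its other endpoint has the same value in $X$ and $X'$. The exchange therefore either fixes or swaps the two copies of each factor. It also preserves the set where $X$ and $X'$ differ. Hence it is a weight-preserving involution. ∎

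### A.2 Proof of Lemma 2

Processing an item of $C_u$ reveals all its changed raters. Since $C_u$ is connected, the exploration finds every changed user.

Fix a complete sequence of answers $\tau$ of positive probability. It determines the set $A$ of changed users, the set $\Phi$ of users reported as fraud, the passive items $I$ and the active items $B$. For $p\in B$, it also determines the number $k_p$ of clean raters. We claim that
$$\Pr(\tau)\le z^{|A|}\,\varepsilon^{|\Phi|}\,\beta^{|I|}\prod_{p\in B}(q-1)\kappa^{k_p}.\tag{2}$$

On the event $\tau$, the labels of $X$ and $X^*$ agree outside $A$ and are opposite on $A$. Their types differ at every item of $B$. Put $W=(s_{\mathcal U\setminus A},Y)$, and fix values $s_A=a$, $t_B=b$, $t^*_B=b'$ and $W=w$. By Lemma 1, the probability of $\tau$ together with these values is at most each of
$$\Pr(s_A=a,\ t_B=b,\ W=w),\qquad \Pr(s_A=1-a,\ t_B=b',\ W=w).$$
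It is thus at most their geometric mean.

Sum this geometric mean over $Y$. Given $s$ and $t_B$, different items have independent rating vectors, so each item contributes one Bhattacharyya coefficient.

- A passive item has a rater in $A$ and a known clean rater. Keeping only these two ratings bounds its coefficient by $\beta$.
- For an active item, keeping the clean ratings gives at most $\kappa^{k_p}$.
- Every other coefficient is at most $1$.

It remains to sum the prior factors. The labels outside $A$ that are consistent with $\tau$ contribute at most $\varepsilon^{|\Phi|}$. The sum over $a$ contributes $\prod_{v\in A}2\sqrt{\varepsilon_v(1-\varepsilon_v)}\le z^{|A|}$. Each active item contributes $\sum_{t\ne t'}\sqrt{\pi_t\pi_{t'}}\le q-1$. This proves (2).

Now take $w_1$ just below $1-z-\varepsilon$, $w_3$ just above $(q-1)z/(1-\kappa-\varepsilon)$, and $w_2$ just below $1-w_3$. By (1), we can do this with $w_1\ge\kappa$ and $w_1w_2\ge\beta$. Give the answers the following weights.

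| Question | Weights of the answers |
|---|---|
| Status in step 1 | clean: $w_1$; changed: $z$; fraud: $\varepsilon$ |
| Item in step 2 | no: $w_2$; yes: $w_3$ |
| Status in step 2 | clean: $\kappa$; changed: $(q-1)z/w_3$; fraud: $\varepsilon$ |

Every row sums to less than $1$. Let $\theta$ be the largest row sum.

The product of the weights along $\tau$ is at least the right side of (2), for the following reasons.

- Each user of $A\setminus\{u\}$ supplies at least $z$, and each user of $\Phi$ supplies $\varepsilon$.
- A covered item has no clean answer.
- A passive item has one "no" and at most one clean answer, which supply at least $\beta$.
- An active item has at most $k_p$ clean answers, which supply at least $\kappa^{k_p}$. It also has a "yes" and at least one changed answer in step 2, which together supply the extra factor $q-1$.

Dividing each weight by its row sum gives a probability distribution on the leaves of the decision tree. So the leaves at depth greater than $L$ have total weight at most $\theta^L$. ∎

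### A.3 Proof of Lemma 3

Fix a stage $k$ and its ratings, and work in $L^2(\mu_k)$. Let $E_A$ denote conditional expectation given the labels outside $A$. One update is the operator $Q=|\mathcal A_k|^{-1}\sum_AE_A$. Since each $E_A$ is an orthogonal projection, $0\preceq Q\preceq I$, and
$$\operatorname{Var}(Qf)\le\operatorname{Var}f-\mathcal E(f),\qquad \mathcal E(f)=|\mathcal A_k|^{-1}\sum_A\|f-E_Af\|^2 .$$

Take two independent posterior samples $X,X'$ on $\mathcal G_k$. Let $\eta$ be the probability, given the ratings, that the exploration from some user on which they differ exceeds $L$ questions. Lemma 2 gives $\mathbb E\eta\le m\theta^L$.

Let $s^{(i)}$ be obtained from $s$ by copying $s'$ on all clusters that contain one of the first $i$ users. Then $s^{(0)}=s$ and $s^{(m)}=s'$. By Lemma 1, every $s^{(i)}$ has law $\mu_k$. Outside an event of probability $\eta$, any two consecutive vectors agree off some $A\in\mathcal A_k$, so $E_Af$ takes the same value on both. Hence
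$$\big(f(s^{(i)})-f(s^{(i-1)})\big)^2\le2\sum_{A\in\mathcal A_k}\Big[(f-E_Af)^2(s^{(i)})+(f-E_Af)^2(s^{(i-1)})\Big].$$
For $0\le f\le1/\omega$, telescoping and Cauchy–Schwarz give
$$\operatorname{Var}f=\tfrac12\,\mathbb E\big(f(s)-f(s')\big)^2\le\Gamma\,\mathcal E(f)+\eta/\omega^2,\qquad\Gamma=2m^2(m3^L+1).$$
The operator $Q$ preserves the range $[0,1/\omega]$, so iteration yields $\operatorname{Var}(Q^jf)\le(\eta+e^{-j/\Gamma})/\omega^2$.

Take $f=\mu_{k-1}/\mu_k$. The $k$-th rating has probability at least $\omega$ given $s$ and the earlier ratings, so $f\le1/\omega$. The law $\mu_{k-1}Q^j$ has density $Q^jf$ with respect to $\mu_k$. Its expected total variation from $\mu_k$ is therefore at most
$$\omega^{-1}\sqrt{m\theta^L+e^{-j/\Gamma}}.$$
Markov kernels contract total variation, so the errors of the $N$ stages add. Taking $L=O(\log(N/\delta))$ and $j=O(\Gamma\log(N/\delta))$ makes the total at most $\delta$. ∎

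### A.4 Proof of Lemma 4

**Size.** There are at most $3^L$ truncated branches, and each knows at most $L+1$ users. Every finished item is covered or costs a question. A covered item has only known raters, so a branch has at most $M2^{L+1}$ covered items. Every edge read joins a met item to a known user or to the user about to be asked. Thus $\mathcal G_u$ has $\mathrm{poly}(M)2^{O(L)}$ edges and is built in time polynomial in that number. Its radius is $O(L)$.

For the error bound, form $X'$, $C_u$ and $X^*$ from the model on $\mathcal G_u$, treating the other nodes of $\mathcal G^\circ$ as isolated. Suppose a feature of $X$ can be estimated from $Y_u$ with failure probability $\zeta$. By Lemma 1, it then differs between $X$ and $X^*$ with probability at most $2\zeta$. We apply this to two kinds of features.

**Popular items.** Consider an item with at least $M$ edges in $\mathcal G_u$. Given its type $t$, its ratings are independent, each with law within total variation $\varepsilon$ of $H_t$. The laws $H_t$ are at mutual distance at least $1-\kappa>2\varepsilon$. By Hoeffding's inequality, the empirical law identifies $t$ with failure probability $O(e^{-\Omega(M)})$.

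**Large twin classes.** Given $s$, an item with rater set $V$ has a rating law $\Psi(s_V)$. The coefficient $\mathrm{BC}(\Psi(a),\Psi(a'))$ depends only on the four counts of the patterns $(a_v,a'_v)$, and is nonincreasing in each. The count vectors with coefficient below $1$ form an upward closed subset of $\mathbb N^4$. By Dickson's lemma, this set has finitely many minimal elements. Hence there is a constant $\gamma<1$ that bounds the coefficient of any two distinct such laws.

If $|V|\le L+1$ and $M$ twins with rater set $V$ lie entirely in $\mathcal G_u$, maximum likelihood therefore identifies $\Psi(s_V)$ with failure probability at most $2^{L+1}\gamma^M$.

When $M/L$ is a large enough constant, a union bound shows that all these features agree in $X$ and $X^*$, except with probability $\theta^L$.

**The remaining ratings.** Suppose that the features agree, that $u$ is changed, and that its exploration in $\mathcal G_u$ ends within $L$ questions. With the same answers, the exploration in $\mathcal G^\circ$ runs identically. Indeed, every list entry it reads belongs to $\mathcal G_u$, and a list that ends in $\mathcal G^\circ$ also ends in $\mathcal G_u$. In particular, all $\mathcal G^\circ$-edges of changed users lie in $\mathcal G_u$. We claim that the ratings outside $\mathcal G_u$ have the same conditional law under $X$ and $X^*$.

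First, let $(v,p)$ be an edge of $\mathcal G^\circ$ outside $\mathcal G_u$. Then $v$ is not changed. If $p$ were in $C_u$, it would have been met and would have $M$ edges in $\mathcal G_u$. Its type would then agree in $X$ and $X^*$, a contradiction.

Second, consider a deleted twin whose rater set $V$ contains a changed user. Its $M>L$ retained twins were all processed, so one of them is covered and $|V|\le L+1\le M$. All of them thus lie entirely in $\mathcal G_u$, and $\Psi(s_V)=\Psi(s_V^*)$. This proves the claim.

Finally, let $\bar P=\Pr(s_u=1\mid Y_u)$ and $g(X)=\mathbb E[\operatorname{sign}(P(u)-\bar P)\mid X,Y_u]$. Then
$$\mathbb E|P(u)-\bar P|=\mathbb E\big[g(X)(s_u-s'_u)\big]=\tfrac12\,\mathbb E\big[(g(X)-g(X^*))(s_u-s'_u)\big].$$
The first equality uses that $s'_u$ has mean $\bar P$ given $(X,Y_u)$, and the second is Lemma 1. By the claim and Lemma 2, the integrand vanishes except with probability $2\theta^L$. Since $|g|\le1$, the bound follows. ∎

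### A.5 Proof of Theorems 6 and 7 When (C2) Fails

From now on, $o(\cdot)$ refers to $\varepsilon\to0$.

Since $J_1=J_0$, an item with two raters has law $J_0$ unless both are fraudulent. In that case its law is
$$J_2=J_0+\sum_t\pi_t\,(F_t-H_t)\otimes(F_t-H_t)\ne J_0 .$$
Let $D=\varepsilon^{-3/2}$ and $m\ge D$. Independently with probability $D/m$, give each pair of users an item that only they rate.

**The data identify the fraudsters.** Their set $S$ has size in $[\varepsilon m/2,2\varepsilon m]$, except with probability $2e^{-\varepsilon m/8}=o(\varepsilon)$. Let $S'$ be another set with size in this range and $|S\triangle S'|\ge\varepsilon^{5/4}m$. At least $|S\triangle S'|(\varepsilon m/2-1)/2$ pairs lie inside exactly one of the two sets. Counting the graph as part of the data, the two hypotheses have coefficient $\exp(-\Omega(\varepsilon^{3/4}m))$.

There are only $\exp(O(\varepsilon m\log(1/\varepsilon)))$ candidates. Maximum likelihood therefore mislabels $o(\varepsilon m)$ users in expectation. Since $\mathbb E|P(u)-s_u|$ is at most twice the Bayes error, symmetry gives
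$$\mathbb E|P(u)-s_u|=o(\varepsilon),\tag{3}$$
uniformly in $m\ge D$ and averaged over the graph.

**Local methods.** Let $m\to\infty$. Bounded neighborhoods converge to a tree in which each user has $\mathrm{Poisson}(D)$ child users. Let $\Lambda_r$ be the likelihood ratio of a fraudulent root to an honest root, given $r$ generations. Put $\chi_r=\mathbb E_0\Lambda_r^2$, where $\mathbb E_0$ conditions on an honest root.

The posterior $\hat s$ of a child, given $r$ generations of its own subtree, satisfies $\mathbb E\hat s^2\le2\varepsilon^2\chi_r$. That child contributes the factor $1+\hat s\,(J_2/J_0-1)$ to $\Lambda_{r+1}$. Hence
$$\chi_0=1,\qquad\chi_{r+1}\le\exp\big(2D\varepsilon^2\,\chi^2(J_2\|J_0)\,\chi_r\big).$$
As $D\varepsilon^2=\sqrt\varepsilon$, we have $\chi_r\le2$ for all $r$ when $\varepsilon$ is small. Every local estimate thus satisfies, in the limit,
$$\mathbb E|\hat P(u)-s_u|\ge\mathbb E_0\min(1-\varepsilon,\varepsilon\Lambda_r)\ge\varepsilon-4\varepsilon^2 .$$
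By (3), the best local estimate has error $(1-o(1))\varepsilon$ or more on average over the graph, and hence on some graph. This proves Theorem 6.

**Polynomial time.** Take $\varepsilon=m^{-2/3}$, so that every pair has an item. Fix $\rho\in(0,1/2]$ with $\rho J_2\le J_0$ entrywise. Given a planted clique instance, draw the ratings of a pair from $J_2$ if it is an edge, and from $(J_0-\rho J_2)/(1-\rho)$ otherwise. This is exactly the rating model, with the clique as $S$.

Suppose $\hat P$ has error $\varepsilon/200$, and let $\hat S=\{u:\hat P(u)>1/2\}$. By (3) and Markov's inequality, $|\hat S\triangle S|\le\varepsilon m/10$ with probability at least $0.8$. With probability $1-o(1)$, we also have $|S|=(1+o(1))\varepsilon m$, and every outside vertex has at most $(\rho+o(1))\varepsilon m$ neighbors in $S$. Then $S$ is exactly the set of vertices with at least $3\varepsilon m/4$ neighbors in $\hat S$. This proves Theorem 7. ∎

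### A.6 Proof of Theorems 6 and 7 When (C1) Fails

There are types $t_+,t_-$ with the same honest law and different fraud laws. Generate the types as follows. Give every item an independent uniform sign $x_p$. With probability $2\min(\pi_{t_+},\pi_{t_-})$ the item is *special* and has type $t_{x_p}$. Otherwise its type is drawn from the remainder of $\pi$. The *description* of an item is the word "special" in the first case and its type in the second.

The description determines the honest law $h_p$. It also determines vectors $\bar f_p,g_p$ such that the fraud law is $f_p=\bar f_p+x_pg_p$. Here $g_p=(F_{t_+}-F_{t_-})/2$ for special items, and $g_p=0$ otherwise. Use the norm $\|v\|^2=\sum_yv(y)^2/h_p(y)$ and its tensor products. Put
$$a=\mathbb E\|\bar f_p\|^2\ge1,\qquad b=\mathbb E\|g_p\|^2>0,\qquad\alpha=\frac b{2(a+b)}.$$
Then $1\le\|f_p\|^2\le1/\omega$ and $\mathbb E\|f_p\|^2=a+b$. Set
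$$d=\Big\lfloor\frac{\log(1/\varepsilon)}{\log(8/\omega)}\Big\rfloor,\qquad D=\big\lceil\varepsilon^{-2}(a+b)^{-d}e^{\alpha^2d}\big\rceil .$$

The graph has $d$ groups of $n\ge d^4$ items. Each of $Dn$ users independently rates one uniform item $p_i$ from every group $i$. One further user, the *probe*, rates only a fixed item $p^*$ of group 1. Given its items and their types, an ordinary user has the rating law
$$(1-\varepsilon)h+\varepsilon f=(1-\varepsilon)h+\varepsilon\sum_{S\subseteq[d]}x^SG_S,\tag{4}$$
where $h=\bigotimes_ih_{p_i}$, $f=\bigotimes_if_{p_i}$ and $x^S=\prod_{i\in S}x_{p_i}$. The tensor $G_S$ has factors $g_{p_i}$ for $i\in S$ and $\bar f_{p_i}$ elsewhere. Entrywise, $\varepsilon f$ and $\varepsilon|G_S|$ are at most $8^{-d}h$.

**The data identify the type of $p^*$.** Consider another assignment of types that differs from the truth at $p_1$. We claim that the two laws (4) satisfy $1-\mathrm{BC}=\Omega(\varepsilon^2\|f\|^2)$.

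If the honest law of some $p_i$ differs, their total variation is $\Omega(1)$, while $\varepsilon^2\|f\|^2\le1$. Otherwise both laws are at most $2h$, so $1-\mathrm{BC}\ge\varepsilon^2\|f-f'\|^2/16$. The first factors of $f$ and $f'$ are then distinct probability vectors, and cosines multiply under tensor products. The angle between $f$ and $f'$ is thus bounded below by a constant, which proves the claim.

By Hoeffding's inequality, with probability $1-o(1)$ the mean of $\|f_p\|^2$ in every group is at least $(a+b)(1-1/d)$. Count the ordinary users' choices of items as part of the data. An assignment that is wrong on at least $n/d$ items of group 1 then has coefficient $\exp(-\Omega(ne^{\alpha^2d}/d))$ with the truth. There are only $q^{dn}$ assignments. By maximum likelihood and symmetry, the ordinary users' ratings determine $t_{p^*}$ with error probability $o(1)$, uniformly in $n$.

If the probe $u$ gives rating $y$, Bayes' rule now yields
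$$\mathbb E\Big|\frac{P(u)}\varepsilon-\frac{F_{t_{p^*}}(y)}{H_{t_{p^*}}(y)}\Big|=o(1).$$
Choose $y^*$ with $F_{t_+}(y^*)\ne F_{t_-}(y^*)$. The event that $p^*$ is special and $y=y^*$ has probability bounded below by a constant. On this event, the displayed ratio takes two distinct constant values according to $x_{p^*}$.

Conditioning on the event gives a law within total variation $O(\varepsilon)$ of the *forced experiment*, in which we simply declare $p^*$ special and set $y=y^*$. For a small constant $c$ and all small $\varepsilon$, we conclude:

> (∗) An estimate whose error at the probe, averaged over the graph, is at most $c\varepsilon$ predicts $x_{p^*}$ with probability at least $0.9$ in the forced experiment.

**Local methods.** Let $n\to\infty$ and reveal all descriptions. Apart from the probe, bounded neighborhoods of $p^*$ converge to a tree. Each item has $\mathrm{Poisson}(D)$ child users, and each of these has $d-1$ child items. Let $\hat x$ be the posterior mean of an item's sign given $r$ generations below it. Let $\eta_r=\mathbb E\hat x^2$ for a special item, so that $\eta_0=0$.

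Condition on the subtrees of a child user's other items. That user's rating law is then at least $h/2$, and it depends on the root sign $x$ only through the term
$$\varepsilon x\,g\otimes\bigotimes_i(\bar f_i+\hat x_ig_i).$$
Bounding mutual information by $\chi^2$, this branch carries information at most $2\varepsilon^2\omega^{-1}(a+b\eta_r)^{d-1}$ about $x$. Mutual information is subadditive over conditionally independent branches, and it is at least $\mathbb E\hat x^2/2$ by Pinsker's inequality. Since $a+b/2=(a+b)(1-\alpha)$, the bound $\eta_r\le1/2$ implies
$$\eta_{r+1}\le4D\varepsilon^2\omega^{-1}(a+b/2)^d\le8\omega^{-1}e^{\alpha^2d}(1-\alpha)^d=o(1).$$
By induction, $\eta_r=o(1)$ uniformly in $r$. So no local estimate predicts $x_{p^*}$ with probability above $1/2+o(1)$. Applying (∗) to the best local estimate on each graph proves Theorem 6.

**Polynomial time.** Let $\varepsilon=(\omega/8)^d$, $k=\lceil\alpha d\rceil$, $\ell=\lfloor\alpha^2d/2\rfloor$ and $n=2^\ell$. Delete from (4) the terms with $0<|S|<k$. The products $x^S$ are orthogonal. So the expected $\chi^2$-divergence of the truncated law from (4) is at most
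$$2\varepsilon^2\sum_{|S|<k}a^{d-|S|}b^{|S|}=2\varepsilon^2(a+b)^d\Pr\big(\mathrm{Bin}(d,2\alpha)<\alpha d\big)\le2\varepsilon^2(a+b)^de^{-2\alpha^2d}.$$
Over all $Dn$ users, the expected relative entropy is at most $4ne^{-\alpha^2d}=o(1)$. Declaring $p^*$ special increases this by at most a constant factor. It therefore suffices to simulate the truncated law from noisy parities.

Regard a secret in $\mathbb F_2^{k\ell}$ as a polynomial $\sigma$ of degree less than $k$ over $\mathbb F_{2^\ell}$. Fix distinct field elements $e_1,\dots,e_d$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. Index the items of group $i$ by field elements $v$, and define
$$x_{i,v}=r_{i,v}\,(-1)^{\operatorname{Tr}(v\,\sigma(e_i))}.$$
The reduction draws the descriptions and the independent uniform signs $r_{i,v}$. For every secret, the $x_{i,v}$ are independent and uniform.

To generate one user, draw $S\subseteq[d]$ uniformly.

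- If $|S|<k$, choose uniform items and draw the ratings from $(1-\varepsilon)h+\varepsilon G_\emptyset$.
- If $|S|\ge k$, take a fresh sample $(\lambda,\lambda(\sigma)+e)$. Choose $(v_i)_{i\in S}$ uniformly subject to the functional $\sigma\mapsto\sum_{i\in S}\operatorname{Tr}(v_i\sigma(e_i))$ being $\lambda$. Choose the other $v_i$ uniformly. Put $\xi=(-1)^{\lambda(\sigma)+e}\prod_{i\in S}r_{i,v_i}$, and draw the ratings from
$$(1-\varepsilon)h+\varepsilon G_\emptyset+2^{d+1}\varepsilon\,\xi\,G_S .$$

The last expression is a probability law, because $G_S$ sums to zero and $2^{d+1}\varepsilon|G_S|\le h/2$. A polynomial of degree less than $k$ is determined by $k$ values, so the linear map from $(v_i)_{i\in S}$ to functionals is onto. The chosen items are therefore uniform. Given them, $\mathbb E\xi=x^S/2$. Averaging over $S$ gives exactly the truncated law.

Take $p^*=(1,1)$. By (∗), the assumed algorithm predicts $x_{p^*}$, and hence $\operatorname{Tr}\sigma(e_1)$, with probability $0.9-o(1)$ for every secret. An invertible linear change of variables turns any coordinate of the secret into this functional. Independent repetitions and majority votes then recover the whole secret.

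The total time is $2^{O(d)}$, while the dimension is $k\ell=\Theta(d^2)$. Any dimension $\nu$ can be padded to this form with $d=O(\sqrt\nu)$. This contradicts the noisy parity assumption and proves Theorem 7. ∎
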